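# Top Rank Optimization across Tasks: How Many Positives Does Polynomial Time Need?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Bipartite ranking at the top seeks a scoring function that places many positive instances above the first negative one. In retrieval and recommendation, one scoring function serves many tasks, and each task supplies few positives and many negatives. We assume that a single linear scorer is optimal for all tasks, while every task has its own arbitrary distribution and its own unknown monotone Lipschitz link. Statistically, one positive per task is enough to drive the regret to zero. We show that with $m$ positives per task, the regret attainable in polynomial time is $m^{-2}$, up to a factor $O(\log^2 m)$. A one-pass algorithm, ChebPush, attains regret $O(\log^2m/m^2)$ in the fraction of positives at the top, with sample sizes independent of the dimension. Conversely, no efficient algorithm goes below $c/m^2$, however many negatives it sees. The lower bound is unconditional for statistical query algorithms, and holds for all algorithms under subexponential hardness of continuous LWE.

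## 1 Introduction

Users of a ranked list look mainly at its head, which has led to many methods for optimizing accuracy at the top [1–4]. The TopPush algorithm of Li, Jin and Zhou [5] minimizes a convex surrogate for the fraction of positives below the highest negative, in time linear in the sample size. Its authors raise statistical inconsistency as a concern about earlier methods, and observe that the numbers of positives and negatives enter their bound differently. That bound controls the surrogate. It does not say when the best value of the metric itself can be reached efficiently, or which of the two sample sizes decides this.

We study the question when one scorer is trained on many ranking tasks, such as search queries or users. Tasks differ in their candidates and in how score translates into relevance. Such unit-specific links are classical in panel data [6, 7]. Two groups of efficient algorithms come close to this problem. The Isotron and its successors [8–10] learn an unknown monotone link, but need one link shared by all the data. Algorithms for halfspaces with Massart noise [11–13] allow heterogeneous noise and can be run on differences of instances. However, they only reach the worst noise rate, which here can be $1/2$, and reaching the optimal error is hard [14–16].

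We determine, up to logarithms, how this barrier falls as each task supplies more positives. **For regret $\epsilon$ in polynomial time, about $\epsilon^{-1/2}$ positives per task are necessary and sufficient.** This number does not depend on the dimension, the Lipschitz constant or the length of the test list, and additional negatives cannot lower it. It is far below the $\epsilon^{-2}$ positives needed just to evaluate a given scorer on one task to accuracy $\epsilon$. Indeed, the algorithm never estimates the link of any task.

Section 2 introduces the setting. Section 3 presents the algorithm, its guarantee and the lower bounds. Section 4 contains the proofs, and Section 5 concludes.

## 2 Bipartite Ranking: Statistical vs Computational Cost

Instances lie in the unit ball of $\mathbb R^d$. A *task* $q=(P,Q)$ consists of a distribution $P$ of positives and a distribution $Q$ of negatives. The learner sees $T$ independent tasks from a population $\mathcal D$. From each it receives $m$ independent positives and $n$ independent negatives. For a given task, write $\mu=P+Q$ and $\eta=dP/d\mu$.

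**Definition 1.** For $L\ge1$, the population is *$L$-linear* if there is a unit vector $w^*$ such that every task has $\eta(x)=u_q(w^{*\top}x)$ for some nondecreasing $L$-Lipschitz function $u_q$.

For example, tasks that $w^*$ separates with margin $\gamma$ have $L=1/\gamma$. Noisy and wholly uninformative tasks are also allowed. The definition gives

$$(\eta(x)-\eta(x'))\,w^{*\top}(x-x')\ \ge\ (\eta(x)-\eta(x'))^2/L. \tag{1}$$

Every instance carries an independent uniform tag that breaks ties, and we regard $P,Q$ as measures on tagged instances. For a scorer $f$, let $a_f(x)$ be the $Q$-probability of outranking $x$. It is uniform on $[0,1]$ when $x\sim Q$. On a test list with $N$ negatives, the expected fraction of *positives at the top* is

$$\mathrm{Top}_q(f)=\mathbb E_{x\sim P}\,\phi(a_f(x)),\qquad \phi(a)=(1-a)^N .$$

This is the Pos@Top metric of [5], and $N=1$ gives the AUC. We identify $w$ with the scorer $x\mapsto w^\top x$. By the Neyman–Pearson lemma, $w^*$ maximizes $\mathrm{Top}_q$ over all scorers, for every task. Define

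$$\mathrm{Reg}_q(f)=\mathrm{Top}_q(w^*)-\mathrm{Top}_q(f),\qquad \mathrm{Reg}(f)=\mathbb E_{q\sim\mathcal D}\,\mathrm{Reg}_q(f).$$

**Proposition 1.** With $m=1$ and $n=N$, a linear scorer maximizing the empirical Pos@Top has expected regret $O\big(\sqrt{d\log(2TN)/T}\big)$.

Any need for more positives is therefore computational. Running times below count arithmetic operations.

## 3 ChebPush for Optimizing Top Accuracy

We construct a random update $g(w)$ whose mean points from $w$ towards $w^*$ whenever $w$ has noticeable regret.

To see the idea, suppose a task has two equally likely negative instances. A positive equals the one that $w$ ranks higher with probability $(1+\beta)/2$, and equals the other one otherwise. A perceptron step on a positive–negative pair, scaled by any $\omega(\beta)\ge0$, has nonnegative expected inner product with $w^*$. After normalization, its expected inner product with $w$ is proportional to $\beta\omega(\beta)$. We want this to be at most $\beta$ on misranked tasks, where $\beta<0$, and nearly zero on the others. With $m$ positives we can realize polynomials $\beta\omega(\beta)$ of degree $m$, and a Chebyshev polynomial keeps the value on $[0,1]$ of order $m^{-2}$.

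### 3.1 Pair Directions

Fix $\|w\|\le1$ and the sample of one task. Call the first $n-1$ negatives the *references*. Let $\hat a(x)$ be the number of references that outrank $x$ under $w$, divided by $n$.

A *cell* is a set $A=\{x:\hat a(x)\in[\alpha,\alpha')\}$ with $0\le\alpha<\alpha'\le1$. Its size is $|A|=\alpha'-\alpha$, and its density of positives is $\lambda(A)=P(A)/|A|$. Put $\zeta=2\sup_x|\hat a(x)-a_w(x)|$. Then

$$\big|Q(A)-|A|\big|\le\zeta\ \text{ for every cell},\qquad \mathbb E\,\zeta=O(n^{-1/2}), \tag{2}$$

where the second bound follows from the Dvoretzky–Kiefer–Wolfowitz inequality.

Let $x^+$ be the first positive and $x^-$ the last negative. For disjoint cells with $A$ ranked above $C$, and for $\tau>0$, define

$$\mathbf d(A,C)=\frac{\mathbb I(\text{one of }x^+,x^-\text{ is in }A\text{ and the other is in }C)}{|A|\,|C|\,\max\{|w^\top(x^+-x^-)|,\tau\}}\;(x^+-x^-).$$

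**Lemma 1.** Given the task and the references,

$$\mathbb E\,\mathbf d(A,C)^\top(w^*-w)\ \ge\ \lambda(C)-\lambda(A)-\frac{\zeta+L\tau}{|A||C|}.$$

Division by the current margin is borrowed from algorithms for Massart noise [12, 13], and rank-dependent weights on pairs go back to LambdaRank [17]. Our weights will depend on the ranks of the *other positives* of the task.

### 3.2 Linear Time Ranking Algorithm

Let $1/\epsilon\ge2$ be an integer, and let $r$ be the largest odd integer not exceeding $m$. Set

$$H=\frac{\epsilon^4}{N},\quad K=\frac1H-\epsilon^{-3},\quad B=\min\{K,\epsilon^{-6}\},\quad \Lambda=\sum_{b=1}^B\frac1b,$$

$$\kappa=\frac{\epsilon H}{12},\quad M=\Big\lceil \frac{HL^2}{\kappa^4}\Big\rceil,\quad h=\frac HM .$$

From the top down, divide the instances into a cell $C_0$ of size $\epsilon/N$ and *coarse* cells $C_1,\dots,C_K$ of size $H$. Split each coarse cell into $M$ *fine* cells of size $h$, numbered $I_1,\dots,I_{KM}$ from the top. Put $I_i=C_0$ for $i\le0$, and write $p_b=P(C_b)$ and $A_b=C_1\cup\dots\cup C_b$.

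With $\mathcal T_r$ the Chebyshev polynomial of degree $r$, define

$$\chi(y)=\frac{1-\mathcal T_r(1-2y)}{2r^2y},$$

a polynomial of degree $r-1$. We have $|\mathcal T_r|\le1$ on $[-1,1]$, and $1+r^2(x-1)\le\mathcal T_r(x)\le(2x)^r/2$ for $x\ge1$. Since $r$ is odd, it follows that $\chi\ge0$ on $\mathbb R$ and

$$\chi(y)\ge1\ \ (y\le0),\qquad y\chi(y)\le r^{-2}\ \ (0\le y\le1),\qquad y\chi(y)\le r^{-2}(4y)^r\ \ (y>1). \tag{3}$$

The update uses four families of pairs of cells, all with nonnegative weights.

| Family | Pairs $(A,C)$ | Weight $\omega$ | Purpose |
|---|---|---|---|
| F1 | $(C_b,C_c)$, $1\le b<c\le B$ | $\frac Hc\,\chi\big(b(p_b-p_c)/16\big)$ | inversions near the top |
| F2 | $(A_{b-1},C_b)$, $2\le b\le B$ | $\frac{8\Lambda H}{r^2}(bp_b/4)^{r-1}$ | offsets the growth of $\chi$ |
| F3 | $(A_B,C_c)$, $B<c\le K$ | $\frac{p_c}{N\epsilon}$ | dense cells far down the list |
| F4 | $(I_{i-j},I_i)$, $1\le i\le KM$, $1\le j\le M$ | $\frac{4P(I_i)}{MN\epsilon}$ | variation inside coarse cells |

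Each weight is a polynomial of degree at most $m-1$ in a single mean $\mathbb E_P\psi$, where $\psi$ is a known function. In F1, for instance, $\psi=b(\mathbb I_{C_b}-\mathbb I_{C_c})/16$. Replacing each power $(\mathbb E_P\psi)^j$ by $\psi(x_2^+)\cdots\psi(x^+_{j+1})$ gives an unbiased estimate $\hat\omega$, which may be negative. The update is

$$g(w)=\sum_{\text{F1–F4}}\hat\omega\;\mathbf d(A,C)\;+\;\frac{L}{2\kappa h}\sum_{i=1}^{KM}\mathbb I(x^+,x^-\in I_i)\,(x^+-x^-). \tag{4}$$

Let $\Gamma=(6B)^rh^{-c_0}$ for a sufficiently large absolute constant $c_0$. Set $\tau=\epsilon/(2L\Gamma)$ and $G=\Gamma/\tau$.

> **Algorithm 1 (ChebPush).**
> 1. Set $w_1=0$.
> 2. For $t=1,\dots,T$, compute $g_t=g(w_t)$ from task $t$. Let $w_{t+1}$ be the projection of $w_t+g_t/(G\sqrt T)$ onto the unit ball.
> 3. Return $\hat w$ chosen uniformly from $w_1,\dots,w_T$.

### 3.3 Convergence and Computational Complexity

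**Theorem 1.** Let $\mathcal D$ be $L$-linear.

(a) Let $m\ge2$ and $\epsilon=m^{-2}$. There is $n_0=m^{O(m)}(LN)^{O(1)}$ such that, for $n,T\ge n_0$,

$$\mathbb E\,\mathrm{Reg}(\hat w)=O\Big(\frac{\log^2m}{m^2}\Big).$$

(b) If $m>\epsilon^{-14}$, a variant has expected regret at most $11\epsilon$ for $n,T\ge(LN/\epsilon)^{O(1)}$.

Both run in time $O(T(m+n)(d+\log m))$. All implied constants are absolute.

In part (a), the degree of the polynomial in $L$ and $N$ does not grow with $m$. Part (b) is polynomial in $1/\epsilon$ as well, and still uses a number of positives independent of $d$, $L$ and $N$.

### 3.4 Lower Bounds

The lower bounds allow the learner to output any scorer, linear or not. The first uses continuous LWE, which is supported by reductions from worst-case lattice problems and from LWE [18, 19].

**Assumption 1.** Let $s$ be a uniformly random unit vector in $\mathbb R^k$. Consider independent samples $(v,\varphi)$ with $v\sim\mathcal N(0,I_k)$ and

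$$\varphi=\sqrt k\,s^\top v+e \bmod 1,\qquad e\sim\mathcal N(0,k^{-6}).$$

No algorithm running in time $k^{O(\sqrt k)}$ distinguishes them, with constant advantage, from samples whose phase $\varphi$ is uniform and independent of $v$.

**Theorem 2.** There is an absolute constant $c>0$ such that the following holds under Assumption 1, for all fixed $m,N\ge1$. No algorithm with training and prediction time $\mathrm{poly}(d,L)$ has expected regret at most $c/m^2$ on all $L$-linear populations, whatever $n$ and $T$ it chooses.

A *statistical query* [20] of tolerance $1/R$ returns, within $1/R$, the mean of a chosen $[-1,1]$-valued function of the whole sample of a task.

**Theorem 3.** There is an absolute constant $c>0$ such that the following holds for all large $d$, all $m\le d$ and all $n,N$. Let $R=d^{\,c\log d/\log\log d}$. Every algorithm making at most $R$ statistical queries of tolerance $1/R$ has expected regret at least $c/m^2$ on some $d^2$-linear population, for some valid oracle.

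In particular, no efficiently minimizable surrogate is consistent at a polynomial rate for any fixed $m$, whether it is univariate, pairwise or listwise. Theorems 1(a) and 2 together show that the number of positives per task needed for a fixed regret $\epsilon$ lies between $\Omega(\epsilon^{-1/2})$ and $O(\epsilon^{-1/2}\log(1/\epsilon))$.

For comparison, $m$ tosses of each of many coins determine the distribution of their biases to accuracy of order $1/m$ [21]. Our rate is quadratically better because it needs only one-sided polynomial approximation. A similar saving appears in reliable learning [22].

## 4 Proofs and Technical Details

### 4.1 Proof of Proposition 1

The empirical Pos@Top of $w$ is unbiased for $\mathbb E_q\mathrm{Top}_q(w)$. Given the tags, it is determined by the signs of $TN$ linear forms in $w$, which take at most $(2TN+1)^d$ patterns. By symmetrization and the maximal inequality for finite classes, the expected uniform deviation is $O(\sqrt{d\log(2TN)/T})$. The regret is at most twice the uniform deviation. $\square$

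### 4.2 Proof of Lemma 1

For $x\in A$ and $x'\in C$, put $\delta=\eta(x)-\eta(x')$ and $s=w^\top(x-x')\ge0$. We have

$$P(dx)Q(dx')-P(dx')Q(dx)=\delta\,\mu(dx)\mu(dx'). \tag{5}$$

Hence

$$|A||C|\;\mathbb E\,\mathbf d(A,C)^\top(w^*-w)=\iint_{A\times C}\frac{\delta\,w^{*\top}(x-x')-\delta s}{\max\{s,\tau\}}\,d\mu\,d\mu .$$

If $s\ge\tau$, the integrand is at least $-\delta$ by (1). If $s<\tau$, it is at least

$$-\delta+\frac{\delta^2}{L\tau}-|\delta|\ \ge\ -\delta-\frac{L\tau}4 .$$

Since $\mu(A)\mu(C)\le1$, the integral is at least $P(C)Q(A)-P(A)Q(C)-L\tau$. Replacing $Q(A),Q(C)$ by $|A|,|C|$ costs at most $\zeta$. $\square$

### 4.3 Proof of Theorem 1

Fix $w$, the task and the references. Assume $\zeta\le h$ for now, so that $Q(A)\le2|A|$ for every cell in use.

Write $\lambda_i=\lambda(I_i)$. For $i\ge1$, let $\bar\lambda_i$ be the density of the coarse cell containing $I_i$. Unqualified sums over $i$ run from $1$ to $KM$. Define

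$$W=\sum_{1\le b<c\le B}\frac{(p_c-p_b)_+}{c},\qquad U=\sum_{c>B}\frac{p_c^2}H,$$

$$V=h\sum_i(\lambda_i-\bar\lambda_i)^2,\qquad \Delta=\sum_i|P-\lambda_iQ|(I_i),$$

where $|P-\lambda_iQ|$ is the total variation measure. We first bound the regret by these four quantities, and then show that the update gains each of them.

**Lemma 2.** $\displaystyle \mathrm{Reg}_q(w)\le W+\Delta+\frac{U+V}{N\epsilon}+4\epsilon+\frac{2\zeta}H .$

*Proof.* The function $\phi$ is convex, nonincreasing and $N$-Lipschitz. On $C_b$ we have $a_w\le\epsilon/N+bH+\zeta$. Therefore

$$\mathrm{Top}_q(w)\ge p_0+\sum_{b=1}^Bp_b\phi(bH)-\epsilon-N\zeta. \tag{6}$$

Let $\Phi=\phi\circ a_{w^*}$. Then $0\le\Phi\le1$ and $\int\Phi^2dQ=1/(2N+1)$. In $\int\Phi\,dP$, replace $P$ by $\lambda_iQ$ on each $I_i$, at cost $\Delta$. Apply Cauchy–Schwarz to the contribution of $\lambda_i-\bar\lambda_i$, and to that of the coarse cells below $C_B$. This gives

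$$\mathrm{Top}_q(w^*)\le p_0+\Delta+\sqrt{V/N}+\sqrt{U/N}+\sum_{b=1}^B\frac{p_b}H\int_{C_b}\Phi\,dQ. \tag{7}$$

For $y>0$, let $S_y=\{1\le b\le B:p_b>y\}$, with elements $c_1<\dots<c_\ell$. The union of these cells has $Q$-measure at most $\ell(H+\zeta)$. Since $a_{w^*}$ is uniform under $Q$,

$$\frac1H\sum_{b\in S_y}\int_{C_b}\Phi\,dQ\le\sum_{j=1}^\ell\phi(jH)+\ell\Big(NH+\frac\zeta H\Big).$$

By convexity and $\phi(0)=1$,

$$\phi(jH)-\phi(c_jH)\le1-\frac j{c_j}=\frac{\#\{1\le b<c_j:\ b\notin S_y\}}{c_j}.$$

Integrate over $y$, using $\int|S_y|\,dy\le1$ and $\int\mathbb I(p_b\le y<p_c)\,dy=(p_c-p_b)_+$. The last sum in (7) is thus at most

$$\sum_{b=1}^Bp_b\phi(bH)+W+NH+\zeta/H.$$

Subtract (6), and use $NH\le\epsilon$ and $\sqrt{x}\le\epsilon+x/\epsilon$. $\square$

Define the *gain* of a family as $\sum\omega\,(\lambda(C)-\lambda(A))$ over its pairs.

**Lemma 3.** The following bounds hold.

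1. F1 and F2 together gain at least $W-32\Lambda^2/r^2$.
2. F3 gains at least $U/(N\epsilon)-\epsilon$.
3. F4 gains at least $2V/(N\epsilon)-2\epsilon$.
4. The last sum in (4), with its prefactor, has expected inner product with $w^*-w$ at least $\Delta-V/(N\epsilon)-\epsilon-\zeta/h$.

*Proof.* **(1)** Put $y_b=bp_b$. With $y=b(p_b-p_c)/16$, the pair $(C_b,C_c)$ gains

$$\frac{(p_c-p_b)\chi(y)}c=-\frac{16}{bc}\,y\chi(y).$$

If $y>1$, then $y_b>16$ and $4y\le y_b/4$. So in all three cases of (3), the gain is at least

$$\frac{(p_c-p_b)_+}c-\frac{16}{bc\,r^2}\Big(1+\mathbb I(y_b>16)\,(y_b/4)^r\Big).$$

For $b\ge2$ we have $\lambda(A_{b-1})\le2/(bH)$. The $b$-th pair of F2 therefore gains at least

$$\frac{8\Lambda}{br^2}(y_b/4)^{r-1}(y_b-2).$$

This is at least $\frac{16\Lambda}{br^2}(y_b/4)^r$ if $y_b\ge4$, and at least $-\frac{16\Lambda}{br^2}$ otherwise. As $y_1\le1$ and $\sum_c1/c\le\Lambda$, F2 cancels every term with $\mathbb I(y_b>16)$. Each family loses at most a further $16\Lambda^2/r^2$.

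**(2)** If $B=K$, the family is empty and $U=0$. Otherwise $\lambda(A_B)\le1/(BH)=N\epsilon^2$, so the gain is at least $(U-N\epsilon^2)/(N\epsilon)$.

**(3)** For each $j\le M$, telescoping gives

$$2\sum_i\lambda_i(\lambda_i-\lambda_{i-j})=\sum_i(\lambda_i-\lambda_{i-j})^2+\sum_i(\lambda_i^2-\lambda_{i-j}^2)\ge\sum_i(\lambda_i-\lambda_{i-j})^2-M\lambda_0^2 .$$

Sum over $j$. The squared differences then include every pair of fine cells lying in a common coarse cell. These pairs contribute $M\sum_i(\lambda_i-\bar\lambda_i)^2=MV/h$. Since $\lambda_0\le N/\epsilon$, the gain is at least

$$\frac{2h}{MN\epsilon}\Big(\frac{MV}h-\frac{M^2N^2}{\epsilon^2}\Big)=\frac{2V}{N\epsilon}-2\epsilon .$$

**(4)** Put $S=h\sum_i\lambda_i^2=V+\sum_{b\ge1}p_b^2/H\le V+1/H$, and again write $\delta=\eta(x)-\eta(x')$. By (1), (5) and $\delta^2/(4\kappa)\ge|\delta|-\kappa$, the expected inner product with $w^*$ is at least

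$$\frac1{4\kappa h}\sum_i\iint_{I_i^2}\delta^2\,d\mu\,d\mu\ \ge\ \frac1h\sum_i\iint_{I_i^2}|\delta|\,d\mu\,d\mu-\frac\kappa h\sum_i\mu(I_i)^2 .$$

On $I_i$, the measure $Q(I_i)P-P(I_i)Q$ has $\mu$-density $\int_{I_i}\delta\,\mu(dx')$. By (2), the first term on the right is therefore at least $\Delta-\zeta/h$. Since $\mu(I_i)\le h(\lambda_i+2)$, the subtracted term is at most $\kappa(2S+8)$.

The ranges of $w^\top x$ on the fine cells have total length at most $2$. The expected inner product with $w$ is thus at most

$$\frac L{2\kappa h}\cdot2h\cdot2\max_iP(I_i)\le\frac{2L\sqrt{hS}}\kappa\le2\kappa\sqrt S\le\kappa(1+S).$$

Finally, $\kappa(9+3S)\le\kappa(12/H+3V)\le\epsilon+V/(N\epsilon)$. $\square$

*Proof of Theorem 1.* The absolute values of the coefficients of $\chi$ sum to at most $\mathcal T_r(3)\le6^r$. Also $1/h$ exceeds $L$, $N$, $K$, $1/\epsilon$ and $1/\kappa$. Hence $\sum|\hat\omega|\le(6B)^rh^{-O(1)}$, and $\|g(w)\|\le G$.

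Given the task and the references, the estimates $\hat\omega$ are independent of $(x^+,x^-)$ and have means $\omega\ge0$. We may therefore multiply Lemma 1 by $\omega$ and sum over the pairs. With Lemmas 2 and 3, this gives

$$\mathbb E\,g(w)^\top(w^*-w)\ge\mathrm{Reg}_q(w)-8\epsilon-\frac{32\Lambda^2}{r^2}-(6B)^rh^{-O(1)}(\zeta+L\tau). \tag{8}$$

Now suppose $\zeta>h$. By (1) and (5), we still have $\mathbb E\,g(w)^\top w^*\ge0$. Moreover $|g(w)^\top w|\le(6B)^rh^{-O(1)}$ and $\mathrm{Reg}_q(w)\le1$. So (8) remains true after increasing the exponent.

Average (8) over the references and the task. For $n\ge(2\Gamma/\epsilon)^2$, (2) and the choice of $\tau$ give

$$\mathbb E\,g(w)^\top(w^*-w)\ge\mathrm{Reg}(w)-9\epsilon-32\Lambda^2/r^2. \tag{9}$$

Projection does not increase the distance to $w^*$, so

$$\|w_{t+1}-w^*\|^2\le\|w_t-w^*\|^2-\frac{2g_t^\top(w^*-w_t)}{G\sqrt T}+\frac1T .$$

Summing gives $\sum_tg_t^\top(w^*-w_t)\le G\sqrt T$. Task $t$ is independent of $w_t$, so (9) applies at every step. For $T\ge(G/\epsilon)^2$,

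$$\mathbb E\,\mathrm{Reg}(\hat w)\le10\epsilon+32\Lambda^2/r^2 .$$

Part (a) follows from $\Lambda\le1+12\ln m$, $r\ge m/2$, $B\le m^{12}$ and $1/h=(LN/\epsilon)^{O(1)}$.

For part (b), drop F2 and use $\hat\omega=\frac Hc\mathbb I(\hat p_c>\hat p_b)$ in F1. Here $\hat p_b$ is the fraction of $x_2^+,\dots,x_m^+$ lying in $C_b$. Then

$$(p_c-p_b)\Pr(\hat p_c>\hat p_b)\ge(p_c-p_b)_+-\mathbb E\,|(\hat p_c-\hat p_b)-(p_c-p_b)|\ge(p_c-p_b)_+-\frac1{\sqrt{m-1}} .$$

So F1 gains at least $W-B/\sqrt{m-1}\ge W-\epsilon$. The rest of the proof applies with $\Gamma=h^{-c_0}$.

For the running time, only $m+1$ instances must be located among the references. This takes $O((m+n)\log m)$ operations after scoring. At most four distinct pairs of cells have $\mathbf d\ne0$, and each weight takes $O(m)$ operations. $\square$

### 4.4 Hiding Misranked Tasks

Both lower bounds use one reduction. Let $(z,y)$ be random, with $\|z\|\le1$ and $y\in\{0,1\}$, and put $\xi(z)=\Pr(y=1\mid z)$.

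- The source is *null* if $\xi$ is a constant not exceeding $1/3$.
- It is *$(\gamma,\pi_*)$-planted* if there is a unit vector $\theta$ with $|\theta^\top z|\ge\gamma$ almost surely and $\Pr(\theta^\top z<0)\ge\pi_*$, such that $\xi=1$ where $\theta^\top z<0$ and $\xi\le1/3$ elsewhere.

For $\beta\in[-1,1]$, define a task $q(z,\beta)$ on the instances $x_\pm=(\pm z/2,0)$ and $x_0=(0,-1)$ by

$$P(x_\pm)=\frac{1\pm\beta}2,\qquad Q(x_\pm)=\frac1{2N},\qquad Q(x_0)=1-\frac1N .$$

Let $\beta_0=1/(4m^2)$. Lagrange interpolation at the nodes $\sin^2(j\pi/2m)$, $0\le j\le m$, gives a signed measure $\nu$ on $[0,1]$ with

$$\int p\,d\nu=p(-\beta_0)\quad\text{whenever }\deg p\le m. \tag{10}$$

The masses of $\nu$ alternate in sign, as do the values $\pm1$ of $\mathcal T_m(1-2x)$ at the nodes. Hence

$$\|\nu\|=\mathcal T_m(1+2\beta_0)\le\cosh(2m\sqrt{\beta_0})<2.$$

Put $\bar\nu=|\nu|/\|\nu\|$. Then $\nu\ge-2\bar\nu$, so

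$$(1-\xi)\bar\nu+\xi\nu\ \text{ is a probability measure on }[0,1]\text{ for }0\le\xi\le1/3. \tag{11}$$

The *simulation* draws $(z,y)$, sets $\beta=-\beta_0$ if $y=1$, and draws $\beta\sim\bar\nu$ if $y=0$. It outputs a sample from $q(z,\beta)$. For a scorer $f$, let

$$\sigma_f(z)=\operatorname{sign}(f(x_+)-f(x_-)),\qquad \mathrm{Adv}(f)=\mathbb E[\beta(\sigma_f(z)-1)].$$

**Lemma 4.** For a null source, $\mathrm{Adv}(f)\le0$ for all $f$. For a $(\gamma,\pi_*)$-planted source, the simulated samples have exactly the law of samples from a $(3/\gamma)$-linear population, on which

$$\mathrm{Adv}(f)\ge2\pi_*\beta_0-11\,\mathrm{Reg}(f).$$

*Proof.* For a null source, $\beta$ is independent of $z$, and $\mathbb E\beta\ge0$ by (10) and (11). This proves the first claim.

For a planted source, define the population as follows. Draw $z$. If $\theta^\top z<0$, set $\beta=-\beta_0$. Otherwise draw $\beta$ from (11) with $\xi=\xi(z)$.

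Given $z$ and $\beta$, the probability of any sample is a polynomial of degree at most $m$ in $\beta$, because $Q$ does not involve $\beta$. By (10), this population and the simulation give the same law of samples and the same value of $\mathrm{Adv}$.

In the population, $\beta\,\theta^\top z\ge0$ always. So $\eta$ is nondecreasing in the score of $w^*=(\theta,1)/\sqrt2$. The three scores are at least $\gamma/3$ apart, so linear interpolation gives a $(3/\gamma)$-Lipschitz link.

Let $\phi_1,\phi_2$ be the averages of $\phi$ over $[0,\frac1{2N}]$ and $[\frac1{2N},\frac1N]$. Then $\phi_1\ge1/2$ and $\phi_2\le e^{-1/2}\phi_1$, so $\phi_1-\phi_2\ge2/11$. Moving $x_0$ to the bottom can only help a scorer. Therefore

$$\mathrm{Top}_q(f)\le\tfrac12(\phi_1+\phi_2)+\tfrac12(\phi_1-\phi_2)\beta\sigma_f(z),$$

with equality for $w^*$. It follows that

$$11\,\mathrm{Reg}(f)\ge\mathbb E[|\beta|-\beta\sigma_f]=\mathbb E[|\beta|-\beta]-\mathrm{Adv}(f)\ge2\pi_*\beta_0-\mathrm{Adv}(f).\qquad\square$$

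### 4.5 Proof of Theorem 2

We build a source from continuous LWE samples. Varying the frequency and cutting out the edges are ideas of Diakonikolas, Kane, Manurangsi and Ren [16]. We give the details because Lemma 4 needs both a margin and exactly one-sided noise.

Let $\rho=k^{-2}$ and $J=\lceil100\sqrt k\rceil$. We may condition every noise term on $|e|\le\rho$. This changes the law of $k^{O(\sqrt k)}$ samples by $o(1)$.

For $t\in\mathbb R$, let $\mathcal I_t$ be the closed interval with endpoints $t$ and $(1-1/J)t$. Define

$$F=\{t:\mathcal I_t\text{ meets }\mathbb Z+\tfrac12\},\qquad Z=\{t:|t|\le J+1,\ \text{an endpoint of }\mathcal I_t\text{ is in }\mathbb Z+\tfrac12\}.$$

The set $F$ is closed and contains $\{|t|\ge J\}$. Its boundary lies in $Z$, and $|Z|=O(J)$.

**The source.** Repeat the following trial until it accepts. Toss a fair bit $y$.

- If $y=0$, draw $\alpha$ uniformly from $[1-1/J,1]$. Draw samples $(v,\varphi)$, retaining each with probability $\exp(-(\alpha^{-2}-1)\|v\|^2/2)$, until one is retained. Replace $v$ by $v/\alpha$. Accept if $|\varphi-\frac12|\le\rho$.
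- If $y=1$, draw one sample. If $\varphi$ is at distance at least $5\rho$ from $Z$ modulo $1$, accept with probability $\rho/4$.

In either case, reject if $\|v\|>k$. Retention has probability $\alpha^k=2^{-O(\sqrt k)}$, and the rescaled $v$ is standard Gaussian.

If the phases are uniform, the accepted $y$ is independent of $v$, with $\Pr(y=1)\le1/8$. The source is then null.

**The planted case.** Put $t=\sqrt k\,s^\top v$. For $y=0$ the phase is $\alpha t+e$ modulo $1$. Given $v$ with $\|v\|\le k$, this trial accepts with probability $2\rho\,\bar b(t)$, where $\bar b(t)$ is the average over $\mathcal I_t$ of a function $b\ge0$. This function has period $1$, has integral $1$ over a period, and is supported within $2\rho$ of $\mathbb Z+\frac12$. We use three facts.

1. If $\bar b(t)>0$, then $\mathrm{dist}(t,F)\le2\rho/(1-1/J)\le3\rho$.
2. If $t\in F$ and $\mathrm{dist}(t,Z)\ge4\rho$, then $\bar b(t)\ge1/2$. For $|t|\ge J$ this holds because $\mathcal I_t$ has length at least $1$. For $|t|<J$, the interval is shorter than $1$ and contains a whole bump of $b$.
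3. A sample accepted with $y=1$ has $\mathrm{dist}(t,Z)\ge4\rho$. So either $t\in F$ or $\mathrm{dist}(t,F)\ge4\rho$.

Let $\mathcal G=\{t:\mathrm{dist}(t,F)>3.5\rho\}$, a union of $O(J)$ intervals inside $[-J,J]$. By Fact 1, $\xi=1$ on $\mathcal G$. By Facts 2 and 3, elsewhere $\xi\le(\rho/4)/(\rho/4+\rho)=1/5$.

Let $t_1,\dots,t_D$ be the endpoints of these intervals. The polynomial $\prod_j(t-t_j)$ is negative exactly on $\mathcal G$. By Facts 1 and 3, its absolute value is at least $(\rho/2)^D$ on accepted samples. Put

$$z=\frac{(1,v)^{\otimes D}}{(1+k^2)^{D/2}},\qquad \theta\ \propto\ \bigotimes_{j=1}^D(-t_j,\sqrt k\,s).$$

Then $\theta^\top z<0$ exactly when $t\in\mathcal G$. Both the dimension and the inverse margin are $k^{O(\sqrt k)}$.

It remains to bound $\pi_*$. For large $k$, the variable $\alpha t$ modulo $1$ has density at most $2$. So a trial with $y=0$ accepts with probability at most $4\rho$.

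With probability at least $0.68-0.08$, we have $|t|\le\sqrt k$ and $\mathrm{dist}(t,\mathbb Z+\frac12)\ge0.02$. These imply $t\in\mathcal G$. The phase and norm tests for $y=1$ fail with probability $o(1)$. Hence a trial with $y=1$ accepts a point of $\mathcal G$ with probability at least $\rho/8$. The accepted mass of $\mathcal G$ is at least $(\rho/8)/(\rho/4+4\rho)$, so we may take $\pi_*=1/34$.

**The distinguisher.** Suppose a polynomial-time learner has expected regret at most $\pi_*\beta_0/110$. Run it on the simulation, enforcing its time bounds, and let $f$ be its output.

In the planted case, Markov's inequality and Lemma 4 give $\mathrm{Adv}(f)\ge\pi_*\beta_0$ with probability at least $0.9$. In the null case, $\mathrm{Adv}(f)\le0$. A further $O(m^4)$ draws tell the two apart. The total time is $k^{O(\sqrt k)}$, contradicting Assumption 1. $\square$

### 4.6 Proof of Theorem 3

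We construct many planted sources whose deviations from one null source are orthogonal. Moment matching followed by a polynomial lift is also the approach of [14, 15].

**Lemma 5.** There is an absolute integer $\ell\ge2$ with the following property. Let $k$ be a large power of $4$, let $X\sim\mathrm{Bin}(k,1/2)$, and let

$$\mathcal E=\{k/2+\ell j:\ j\in\mathbb Z,\ 0\le\ell j\le\sqrt k\}.$$

There are $D=\Theta(k)$ with $D<k$ and a function $\psi$ such that $|\psi|\le1/5$, $\psi=0$ on $\mathcal E$, and

$$\mathbb E[(\mathbb I_{\mathcal E}-\psi)(X)\,p(X)]=0\quad\text{whenever }\deg p\le D.$$

*Proof.* Let $D$ be the largest odd integer not exceeding $k/(8\ell^2)$. The function $\Omega(x)=\sin(D\arcsin(x/D))/x$ is a polynomial of degree $D-1$. It satisfies $\Omega(0)=1$, and $|\Omega(x)|\le\min\{1,1/|x|\}$ on $[-D,D]$.

Fix $e\in\mathcal E$ and $\vartheta\in\{1/\ell,\dots,(\ell-1)/\ell\}$. Interpolate $\Omega(x)p(e+\ell x)$ at the $2D$ nodes $\vartheta+j$, $-D\le j<D$, and evaluate at $0$. This gives

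$$p(e)=\sum_j c_j\,p(x_j),\qquad x_j=e+\ell(\vartheta+j),\qquad |c_j|=\frac{|\Omega(\vartheta+j)|\prod_{i=0}^{D-1}(i+\vartheta)(i+1-\vartheta)}{|\vartheta+j|\,(D+j)!\,(D-1-j)!}.$$

Put $j^*=\max\{j,-1-j\}$. Since $(i+\vartheta)(i+1-\vartheta)\le i(i+1)+1/4$, the product is at most $\exp(1/4)\,\vartheta(1-\vartheta)\,D!\,(D-1)!$. Moreover,

$$\frac{D!\,(D-1)!}{(D+j)!\,(D-1-j)!}=\prod_{i=1}^{j^*}\frac{D-i}{D+i}\le\exp(-j^{*2}/D).$$

Hence $|c_j|\le3(1+j^*)^{-2}\exp(-j^{*2}/D)$.

For large $k$ we have $|x_j-k/2|\le2\sqrt k+\ell j^*\le k/4$. Comparing consecutive binomial coefficients gives

$$\frac{\Pr(X=e)}{\Pr(X=x_j)}\le\exp\Big(\frac{4(x_j-k/2)^2}k\Big)\le\exp\Big(32+\frac{j^{*2}}D\Big).$$

Define $\psi(x)$ as the sum of

$$\frac{c_j\Pr(X=e)}{(\ell-1)\Pr(X=x)}$$

over all triples $(e,\vartheta,j)$ with $x_j=x$. The moment identity holds by construction. No $x_j$ is congruent to $k/2$ modulo $\ell$, so $\psi$ vanishes on $\mathcal E$.

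Finally, $x$ determines $\vartheta$, and each $j$ then determines at most one $e$. Thus $|\psi|\le10\exp(32)/(\ell-1)$, which is at most $1/5$ for a large enough $\ell$. $\square$

*Proof of Theorem 3.* Let $k$ be the largest power of $4$ with $(k^2+1)^{2\sqrt k}<d$. Then $\sqrt k=\Theta(\log d/\log\log d)$.

Let $v$ be uniform on $\{0,1\}^{\mathbb F_k\times\mathbb F_k}$. Let $Y$ range over the graphs of polynomials of degree at most $D$ over $\mathbb F_k$. There are $k^{D+1}=d^{\Omega(\log d/\log\log d)}$ such sets. Each has size $k$, and any two share at most $D$ elements. Put

$$X_Y=\sum_{i\in Y}v_i,\qquad \xi_Y=\tfrac16+\tfrac56(\mathbb I_{\mathcal E}-\psi)(X_Y),\qquad z=\frac{(1,v)^{\otimes2|\mathcal E|}}{(k^2+1)^{|\mathcal E|}}.$$

Then $\xi_Y=1$ when $X_Y\in\mathcal E$, and $\xi_Y\in[0,1/3]$ otherwise. The first event has probability at least an absolute constant $\pi_*>0$.

The odd integer $\prod_{e\in\mathcal E}(2(X_Y-e)^2-1)$ is negative exactly on that event. It is a linear form in $(1,v)^{\otimes2|\mathcal E|}$ with coefficient norm at most $(3k^2)^{|\mathcal E|}$. Hence each source is $(\gamma,\pi_*)$-planted with $3/\gamma\le d^2$. We pad the instances with zeros to dimension $d$.

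By Lemma 5 and symmetry, the Fourier expansion of $\xi_Y-1/6$ involves only subsets of $Y$ of size greater than $D$. These functions are therefore pairwise orthogonal, with norm at most $1$.

Fix the algorithm's random bits, and answer its queries using the null source $\xi=1/6$. Call the resulting output $f$. The mean of any query under source $Y$ differs from its null value by $\mathbb E[(\xi_Y-1/6)\Psi(v)]$, where $|\Psi|\le2$ and $\Psi$ does not depend on $Y$. By Bessel's inequality, all the answers are valid for all but $4R^3$ sets $Y$.

The same argument applies to $\mathrm{Adv}(f)$, whose null value is at most $0$. It shows that $\mathrm{Adv}(f)\le\pi_*\beta_0$ for all but $O(m^4)$ sets. For small $c$, fewer than half of the sets are exceptional in either sense. On the others, Lemma 4 gives $\mathrm{Reg}(f)\ge\pi_*\beta_0/11$.

Let the oracle for $Y$ return the null value whenever that is valid. Averaging over $Y$ and the random bits gives a population with expected regret at least $\pi_*\beta_0/22$. $\square$

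## 5 Conclusion and Future Work

When many ranking tasks share an optimal linear scorer, the number of positives per task governs the accuracy at the top that can be reached efficiently. One positive suffices statistically. In polynomial time, $m$ positives give regret $m^{-2}$ up to logarithms, and more negatives do not improve on this.

Three questions remain. The upper and lower bounds differ by a factor $\log^2m$. The sample sizes in Theorem 1 are too large for practical use, and we do not know whether the factor $m^{O(m)}$ is needed at the optimal regret. Finally, it is open whether the number of negatives per task can also be made independent of $L$.
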